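# Boosting local quasi-likelihood estimators with a fixed bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies what happens when a local constant estimator based on a strictly concave quasi-likelihood is boosted many times, without shrinkage. We show that (a) for any symmetric nonnegative kernel, no step increases a certain quadratic form in the scores, (b) the fitted values converge to the responses, for all responses in the range of the mean, exactly when the kernel matrix is positive definite and (c) early stopping alone, with a bandwidth independent of $n$, attains the minimax rate $n^{-2s/(2s+d)}$ for every Sobolev smoothness $d/2<s<\sigma$. Result (c) assumes a Matérn kernel of integer order $\sigma>d$, a design density bounded above and below on the unit cube, bounded conditional variance and a regularity condition on the quasi-likelihood. It allows every bandwidth in the Gaussian model, in the Poisson, gamma and Tweedie models with log link, and for the exponential loss. In other models, including logistic regression, it requires the bandwidth to be below a constant. The stopping time can be chosen from the data.

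**Keywords** Early stopping · Generalized linear models · Kernel regression · Local quasi-likelihood · Minimax rate · Real AdaBoost

## 1 Introduction

Ueki and Fueda (2010) proposed to improve the local constant quasi-likelihood estimator of Fan et al. (1995) by refitting it repeatedly, with the current estimate as an offset. They proved that one such step reduces the bias from $O(h^2)$ to $O(h^4)$, where $h$ is the bandwidth. They left three questions: how to choose $h$, when to stop, and what further steps achieve. Behind these lies the basic question about any boosting method. Can repetition alone turn a weak learner, here one that is not even consistent, into an optimal estimator?

For squared error the iteration is linear, and much is known. Bühlmann and Yu (2003) obtained minimax rates by boosting a smoothing spline with a fixed penalty. For the Nadaraya–Watson estimator, Di Marzio and Taylor (2008) and Cornillon et al. (2008) related convergence of the iteration to positive definiteness of the kernel. Park et al. (2009) obtained optimal rates at interior points from finitely many steps, a shrinking bandwidth and a smooth design density; see also Chatla (2022).

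For other losses, early stopping has been analyzed for gradient descent in a reproducing kernel Hilbert space (Lin et al. 2016; Wei et al. 2019). The optimal rates of Wei et al. concern averaged iterates, a step size limited by the curvature of the loss and a target in the Hilbert space. These analyses do not apply to the algorithm of Ueki and Fueda. It maximizes a different objective at each point and takes all the resulting steps in full at the same time. Its effective step size varies with both the point and the iteration.

Our starting point is that the algorithm nevertheless descends on a single objective, for every strictly concave quasi-likelihood (Theorem 1). This determines when it converges to the data (Theorem 2). The main result is that, with a Matérn kernel and a fixed bandwidth, its last iterate attains the minimax rate over Sobolev balls of smoothness between $d/2$ and the order of the kernel (Theorem 3). The boundary is included, and the design density need only be bounded above and below. In all three examples of Ueki and Fueda the bandwidth is arbitrary. In general regular models it must be below a constant. A validation sample finds a suitable stopping time (Corollary 1).

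## 2 Boosting local constant quasi-likelihood estimators

### 2.1 Quasi-likelihood

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$. The mean $m(x)=E(Y|X=x)$ lies in an open interval $I$. The responses lie in an interval $\mathcal Y$ with $I\subseteq\mathcal Y\subseteq\bar I$. The link $g:I\to\mathbb R$ is a smooth bijection with $g'>0$, and $\eta=g\circ m$. For a smooth positive function $V$, the quasi-likelihood satisfies $\partial Q(m,y)/\partial m=(y-m)/V(m)$. We do not assume that $V$ is the true variance function.

Dropping a term that depends only on $y$, we write

$$\ell(t,y)=-Q\{g^{-1}(t),y\}=\Psi(t)-y\Theta(t),\qquad q=-\partial_t\ell,\qquad v=\partial_t^2\ell .\tag{1}$$

Thus $q(t,y)=\{y-g^{-1}(t)\}\Theta'(t)$ with $\Theta'>0$. Throughout, as in Ueki and Fueda (2010), we assume strict concavity: $v>0$ on $\mathbb R\times\mathcal Y$.

### 2.2 The boosting algorithm

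Let $K$ be a bounded symmetric nonnegative kernel with $K(0)>0$, and put $K_h(x)=h^{-d}K(x/h)$.

**Algorithm 1** (Ueki and Fueda 2010) *Put $\hat\eta_{-1}=0$. For $b=-1,0,1,\dots$, let $\hat\delta_b(x)$ be the solution $\delta$ of*

$$\sum_{i=1}^nK_h(x-X_i)\,q\{\hat\eta_b(X_i)+\delta,Y_i\}=0,\tag{2}$$

*and put $\hat\eta_{b+1}=\hat\eta_b+\hat\delta_b$ and $\hat m_{b+1}=g^{-1}\circ\hat\eta_{b+1}$.*

Here $\hat m_0$ is the Nadaraya–Watson estimator. The left side of (2) decreases in $\delta$, and its limits at $\pm\infty$ do not depend on $\hat\eta_b$. Hence all iterates exist at $x$ as soon as the Nadaraya–Watson estimator lies in $I$ at $x$ and at the design points.

*Example 1* (Gaussian model with identity link) Here $v=1$, and the algorithm is $L_2$Boosting of the Nadaraya–Watson estimator.

*Example 2* (log link, $V(m)=m^k$, $1\le k\le2$) This gives the Poisson ($k=1$), Tweedie ($1<k<2$) and gamma ($k=2$) models, with
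$$v(t,y)=(k-1)ye^{(1-k)t}+(2-k)e^{(2-k)t}.$$

*Example 3* (logit link, $V(m)=\{m(1-m)\}^k$, $1\le k<2$) With $m=g^{-1}(t)$,
$$v(t,1)=m^{1-k}(1-m)^{2-k}\{(k-1)(1-m)+(2-k)m\},\qquad v(t,0)=v(-t,1).$$
The case $k=1$ is logistic regression. The case $k=3/2$ is the exponential loss, for which
$$\exp\{\hat\delta_b(x)\}=\frac{\sum_iK_h(x-X_i)\,Y_i\,e^{-\hat\eta_b(X_i)/2}}{\sum_iK_h(x-X_i)(1-Y_i)\,e^{\hat\eta_b(X_i)/2}}.$$
This is Real AdaBoost (Friedman et al. 2000) with the Nadaraya–Watson estimator as weak learner.

## 3 Descent property

In this section the data are fixed, and $\hat m_0(X_i)\in I$ for every $i$. Let $\mathbf K$ be the matrix with entries $K_h(X_i-X_j)$. Define the vector of scores and its quadratic form by

$$\mathbf r_b=\big(q\{\hat\eta_b(X_i),Y_i\}\big)_{i=1}^n,\qquad \hat{\mathcal E}_b=n^{-2}\,\mathbf r_b^{\top}\mathbf K\mathbf r_b.\tag{3}$$

Forms of this kind are familiar as lack-of-fit statistics (Zheng 1996).

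**Theorem 1** *For every strictly concave quasi-likelihood, every kernel as in Sect. 2.2, every $h>0$ and every $b$,*
$$\hat{\mathcal E}_b-\hat{\mathcal E}_{b+1}\ge n^{-2}K_h(0)\,|\mathbf r_{b+1}-\mathbf r_b|^2 .$$

No bound on the curvature is needed. The proof uses only that each score is a decreasing function.

**Theorem 2** *In the setting of Theorem 1, the following hold.*

(a) *If $\mathbf K$ is positive definite and each $Q(\cdot,Y_i)$ is bounded above, which is automatic when $Y_i\in I$, then $\hat m_b(X_i)\to Y_i$ for every $i$ as $b\to\infty$.*

(b) *If $\hat{\mathcal E}_b<0$ for some $b$, then $\max_i|\hat\eta_b(X_i)|\to\infty$.*

(c) *If $\mathbf K$ is not positive definite, the conclusion of (a) fails for some responses in $I$. If $\mathbf K$ has a negative eigenvalue, they can be chosen so that $\hat{\mathcal E}_0<0$.*

As an illustration, take the Epanechnikov kernel and Poisson counts $1,6,1$ at the points $-h/2,0,h/2$. At the constant fit $m=3$ the scores are $(-2,3,-2)$, and their quadratic form is a positive multiple of $17-18$. Every constant start gives the same $\hat\eta_0$, so $\hat{\mathcal E}_0<0$ and the iteration diverges.

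For the Gaussian model, these statements reduce to the spectral results cited in Sect. 1. For the Poisson model, the iteration has the form of the image space reconstruction algorithm, whose descent and convergence were studied by De Pierro (1987) and Eggermont (1990). Those arguments use the explicit form of the update, which is unavailable in general.

## 4 Optimal rates with a fixed bandwidth

Let $\Omega=[0,1]^d$, and let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the usual norms on $\Omega$. We use the following conditions.

(i) For each $j\ge1$ there is a constant $C_j$ such that $|\partial_t^jv|\le C_jv$ on $\mathbb R\times\mathcal Y$.

(ii) $K$ is the Matérn density with Fourier transform $(1+|\omega|^2)^{-\sigma}$, where $\sigma>d$ is an integer.

(iii) $d/2<s<\sigma$, and the law $P$ of $(X,Y)$ belongs to the class $\mathcal P(s,R)$. This means that $X$ has a density $f$ on $\Omega$ with $1/R\le f\le R$, that $\mathrm{var}(Y|X)\le R$, and that $\|\eta\|_{H^s(\Omega)}\le R$.

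Condition (i) holds in all the examples. For $d=1$ and $\sigma=2$, the kernel is $(1+|x|)e^{-|x|}/4$.

**Theorem 3** *Suppose that (i)–(iii) hold. There is $h_0>0$, depending only on the quasi-likelihood, the link and $d,\sigma,s,R$, with the following property. Fix $h>0$, and suppose that at least one of these holds:*

(A) *$\inf_tv(t,y)>0$ for every $y\in I$;*

(B) *the model is the Poisson or gamma model with log link;*

(C) *$h\le h_0$.*

*Put $B_n=n^{2\sigma/(2s+d)}$. For every $\xi>0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $P\in\mathcal P(s,R)$, with probability at least $1-\xi$ the iterates exist on $\Omega$ and satisfy*

$$\|\hat\eta_b-\eta\|_2^2+\|\hat m_b-m\|_2^2\le Cb^{-s/\sigma},\qquad\|\hat\eta_b-\eta\|_\infty\le Cb^{-(2s-d)/(4\sigma)}\tag{4}$$

*simultaneously for $1\le b\le B_n$. In particular, the squared $L_2$ errors at $b=\lfloor B_n\rfloor$ are $O_p(n^{-2s/(2s+d)})$, uniformly over $\mathcal P(s,R)$.*

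This is the classical minimax rate (Stone 1982). Case (A) covers Example 1, and Examples 2 and 3 with $1<k<2$, because in the latter $v(t,y)\to\infty$ as $|t|\to\infty$. Thus logistic regression is the only model in Examples 1–3 for which the bandwidth is restricted. In cases (A) and (B) the initial estimator may be far from the truth, so the result is global.

The stopping time can be chosen without knowing $s$. Let $(X_i',Y_i')$, $i\le n$, be a second independent sample. Consider the powers of two $b\le n^{\sigma/d}$ for which $\|\hat m_b\|_\infty\le\log n$. Among them, let $\hat b$ minimize $\sum_i\{Y_i'-\hat m_b(X_i')\}^2$. If there is no such $b$, the estimator is defined arbitrarily.

**Corollary 1** *Under the assumptions of Theorem 3, $\|\hat m_{\hat b}-m\|_2^2=O_p(n^{-2s/(2s+d)})$, uniformly over $\mathcal P(s,R)$.*

The proofs are in the Appendix. For Theorem 3, we first show that the quadratic forms of the noise-free iteration are summable. This forces the iterates into a region where the effective step size is close to a fixed function of $x$. An induction then keeps the sample iterates in that region for $B_n$ steps.

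## 5 Concluding remarks

Under conditions (i)–(iii), the three questions of Ueki and Fueda have a common answer in their examples, as far as rates are concerned. Any fixed bandwidth will do, continued boosting reaches the optimal rate, and validation tells us when to stop.

Some issues remain. First, we have not proved Theorem 3 for logistic regression with a large bandwidth. The only missing step is Lemma 2, which concerns the noise-free iteration. Second, the proof uses the Matérn form of the kernel and the range $d/2<s<\sigma$, although $\sigma$ may be as large as desired. Third, the constants depend on $h$ and the number of steps is polynomial in $n$, so the bandwidth still matters for computation and in small samples.

## Appendix: Proofs

**Preliminary** Let $\mu$ denote either $P$ or the empirical measure $P_n$, and write $\mu[\cdot]$ for its integral. For a function $\zeta$ of $x$, we abbreviate $\ell\{\zeta(X),Y\}$ to $\ell(\zeta)$, and similarly for $q$ and $v$. Define

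$$u(x)=\mu[K_h(x-X)q(\zeta)],\qquad F(x,t)=\mu[K_h(x-X)v(\zeta+t)],\qquad\mathcal E(\zeta)=\mu[u\,q(\zeta)].\tag{5}$$

One boosting step for $\mu$ replaces $\zeta$ by $\zeta+\delta$, where

$$u(x)=\int_0^{\delta(x)}F(x,t)\,dt.\tag{6}$$

Since $\ell$ is affine in $y$, we may replace $Y$ by $m(X)$ in these integrals when $\mu=P$.

**Proof of Theorem 1** We argue for either $\mu$, with $\zeta$ and $\delta$ bounded on its support. For two points $(x,y)$ and $(x',y')$, put
$$\Delta(t)=q\{\zeta(x),y\}-q\{\zeta(x)+t,y\},$$
and define $\tilde\Delta$ in the same way from $(x',y')$. Both functions are increasing and vanish at $0$. Write $t=\delta(x)$ and $t'=\delta(x')$.

Equation (6) says that $u(x)=\int K_h(x-x')\tilde\Delta(t)\,d\mu(x',y')$. Expanding the quadratic form gives
$$\mathcal E(\zeta)-\mathcal E(\zeta+\delta)=\iint K_h(x-x')\{2\Delta(t)\tilde\Delta(t)-\Delta(t)\tilde\Delta(t')\}\,d\mu\,d\mu.$$
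Symmetrizing the first term, we obtain

$$\mathcal E(\zeta)-\mathcal E(\zeta+\delta)=\iint K_h(x-x')\,\Xi\,d\mu\,d\mu,\qquad\Xi=\Delta(t)\tilde\Delta(t)+\Delta(t')\tilde\Delta(t')-\Delta(t)\tilde\Delta(t').\tag{7}$$

If $tt'\le0$, each of the three terms of $\Xi$, taken with its sign, is nonnegative. If $tt'>0$, we may assume by symmetry that $|t|\le|t'|$, and then

$$\Xi=\Delta(t)\tilde\Delta(t)+\{\Delta(t')-\Delta(t)\}\tilde\Delta(t')\ge0.\tag{8}$$

When the two points coincide, $\Xi=\Delta(t)^2$. For $\mu=P_n$, keeping only these diagonal terms proves the theorem, for any starting values. ∎

**Proof of Theorem 2** Let the open interval $J_i$ be the range of $q(\cdot,Y_i)$. Suppose that $\mathbf r_b\to\mathbf r\in\mathbb R^n$ along a subsequence. Each $\hat\eta_b(X_j)$ then converges in $[-\infty,\infty]$ along it. We make two observations.

1. If $\hat\delta_b(X_i)\to0$ along the subsequence, then passing to the limit in (2) gives $(\mathbf K\mathbf r)_i=0$.
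2. If $r_i\in J_i$ and $\mathbf r_{b+1}-\mathbf r_b\to0$, then $\hat\eta_b(X_i)$ and $\hat\eta_{b+1}(X_i)$ have the same finite limit. Hence $(\mathbf K\mathbf r)_i=0$.

(a) By Theorem 1, the sequence $\mathbf r_b$ is bounded and its increments tend to zero. At any limit point and for each $i$, either $r_i$ is an endpoint of $J_i$ or $(\mathbf K\mathbf r)_i=0$. The principal submatrices of $\mathbf K$ are invertible, so there are at most $3^n$ limit points. Therefore the whole sequence converges to some $\mathbf r$.

Since $Q(\cdot,Y_i)$ is bounded above, $\inf J_i\le0\le\sup J_i$. Suppose that $(\mathbf K\mathbf r)_i>0$. Then $\hat\delta_b(X_i)$ is eventually positive by (6), and bounded away from zero by the first observation. Hence $\hat\eta_b(X_i)\to\infty$ and $r_i=\inf J_i\le0$. Similarly, $(\mathbf K\mathbf r)_i<0$ implies $r_i\ge0$. Thus $\mathbf r^\top\mathbf K\mathbf r\le0$, and $\mathbf r=0$.

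If $Y_i\in I$, this means that $\hat\eta_b(X_i)\to g(Y_i)$. If $Y_i$ is the lower endpoint of $I$, then $q(\cdot,Y_i)$ is negative and decreasing, so $\hat\eta_b(X_i)\to-\infty$. The upper endpoint is symmetric. In each case $\hat m_b(X_i)\to Y_i$.

(b) Otherwise all $\hat\eta_b(X_i)$ have finite limits along a subsequence. The nonincreasing sequence $\hat{\mathcal E}_b$ is then bounded, so $\mathbf r_{b+1}-\mathbf r_b\to0$. The second observation gives $\mathbf K\mathbf r=0$. Hence $\hat{\mathcal E}_b\to0$, a contradiction.

(c) Take $y_0\in I$ and a short eigenvector $\mathbf e$ with a nonpositive eigenvalue, and put $Y_i=y_0+e_i$. Starting from the constant $g(y_0)$ does not change $\hat\eta_0$, and the scores at this start are a positive multiple of $\mathbf e$. If the eigenvalue is zero, the fitted values remain $y_0$ forever. If it is negative, Theorem 1 gives $\hat{\mathcal E}_0<0$, and (b) applies. ∎

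**Tools for Theorem 3** From now on, (i)–(iii) hold. Positive constants $c,C$ may depend on the model and on $d,\sigma,s,R,h$, but not on $P$, $n$ or the iteration number. Put
$$p=d/(2\sigma),\qquad\gamma=s/\sigma,$$
so that $p<\gamma<1$ and $B_n^{p+\gamma}=n$.

*The kernel.* Since $\sigma>d$, Fourier inversion shows that $K\in C^\sigma$. Also, $K(x)$ is a positive multiple of $|x|^{\sigma-d/2}$ times the modified Bessel function of the second kind of that order at $|x|$. The Bessel recurrences and asymptotics give

$$K>0,\qquad|\partial^\alpha K|\le CK\quad(|\alpha|\le\sigma),\qquad K(x)\le Ce^{-|x|/2}.\tag{9}$$

Write $(1+|\omega|^2)^\sigma=\sum_{|\alpha|\le\sigma}c_\alpha\omega^{2\alpha}$, and give $H^\sigma(\mathbb R^d)$ the inner product
$$\langle\phi,\chi\rangle_*=\sum_\alpha c_\alpha h^{2|\alpha|}\int\partial^\alpha\phi\,\partial^\alpha\chi.$$
Its reproducing kernel is $K_h$. Let $H=H^\sigma(\Omega)$, where $\|\phi\|$ is the least $\|\cdot\|_*$ norm of an extension of $\phi$, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. The function $u$ in (5) is orthogonal to all functions that vanish on $\Omega$. Hence, for every extension $\tilde\phi$ of $\phi\in H$,

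$$\langle u,\phi\rangle=\langle u,\tilde\phi\rangle_*=\mu[\phi\,q(\zeta)],\qquad\|u\|^2=\|u\|_*^2=\mathcal E(\zeta).\tag{10}$$

For a finite positive measure $\nu$ on $\Omega$, we have

$$\iint K_h(x-x')\phi(x)\phi(x')\,d\nu\,d\nu\le\int\phi^2(K_h*\nu)\,d\nu,\qquad\int\frac{\chi^2}{K_h*\nu}\,d\nu\le\|\chi\|^2.\tag{11}$$

The first inequality follows from $2\phi(x)\phi(x')\le\phi(x)^2+\phi(x')^2$. For the second, take $\phi=\chi/(K_h*\nu)$. The integral then equals $\langle\chi,K_h*(\phi\nu)\rangle$, and we apply the Cauchy–Schwarz inequality followed by the first inequality.

*Sobolev inequalities.* We use the extension operator of Stein (1970, Chap. VI), which is bounded on all $W^{j,2}(\Omega)$ and $W^{j,\infty}(\Omega)$ simultaneously. We also use the Moser inequalities (Taylor 2011, Chap. 13, Sect. 3). Since $\sigma-1>d/2$, they give, on any fixed cube,

$$\begin{gathered}\|a\phi\|_{H^\sigma}\le C\|a\|_{H^\sigma}\|\phi\|_{H^\sigma},\qquad\|\Phi(\cdot,\phi(\cdot))\|_{H^\sigma}\le C(1+\|\phi\|_{H^\sigma}),\\ \|\partial^\alpha(a\phi)-a\,\partial^\alpha\phi\|_{L_2}\le C\|a\|_{H^\sigma}\|\phi\|_{H^{\sigma-1}}\quad(|\alpha|\le\sigma).\end{gathered}\tag{12}$$

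In the second inequality, $C$ depends on bounds for $\|\phi\|_\infty$ and for the $C^\sigma$ norm of $\Phi$.

*Solving (6).* Suppose that $\tilde F\ge c$ is bounded in $C^\sigma(\Omega\times[-M,M])$ and that $|\int_0^{\pm M}\tilde F(x,t)\,dt|\ge M'$. For $|z|\le M'$, let $Z(x,z)$ solve $\int_0^Z\tilde F(x,t)\,dt=z$. Implicit differentiation bounds $Z$ in $C^\sigma$, and

$$Z(x,z)=z\,\Phi(x,z),\qquad\Phi(x,z)=\int_0^1\frac{dt}{\tilde F\{x,Z(x,tz)\}}.\tag{13}$$

The function $\Phi$ is bounded in $C^\sigma$ and bounded away from zero.

*The loss.* Condition (i) gives

$$v(t',y)\le e^{C_1|t-t'|}v(t,y),\qquad|v(t,y)-v(t',y)|\le C_1|q(t,y)-q(t',y)|.\tag{14}$$

Let $\Lambda_\zeta=\ell(\zeta,m)-\ell(\eta,m)\ge0$ be the pointwise excess loss, and put $L(\zeta)=P[\Lambda_\zeta]$. Since $s>d/2$, the functions $\eta$ are uniformly bounded and equicontinuous. By convexity, $\Lambda_\zeta\ge c\min(|\zeta-\eta|^2,|\zeta-\eta|)$. When $|\zeta-\eta|$ is bounded, $\Lambda_\zeta$ is comparable to $|\zeta-\eta|^2$.

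By (14), $v(t,m)\le C+C_1|q(t,m)|$. Integrating between $\eta$ and $\zeta$ gives $|q(\zeta,m)|\le C|\zeta-\eta|+C_1\Lambda_\zeta$. Consequently,

$$|\zeta-\eta|+|q(\zeta,m)|+|v(\zeta,m)-v(\eta,m)|\le C(\Lambda_\zeta^{1/2}+\Lambda_\zeta).\tag{15}$$

*Approximation.* For $T\ge1$, extend $\eta$ to $H^s(\mathbb R^d)$ and remove its frequencies $|\omega|>T^{1/(2\sigma)}$. The resulting function $\phi_T$ satisfies

$$\|\phi_T-\eta\|_2^2\le CT^{-\gamma},\qquad\|\phi_T-\eta\|_\infty^2\le CT^{p-\gamma},\qquad\|\phi_T\|^2\le CT^{1-\gamma}.\tag{16}$$

In particular, $L(\phi_T)\le CT^{-\gamma}$.

**Regular steps** Define
$$D(x)=P[K_h(x-X)v(\eta)],\qquad|\phi|_h=\max_{|\alpha|\le\sigma}h^{|\alpha|}\|\partial^\alpha\phi\|_\infty.$$
By (9) and (iii), $D\ge c$ on $\Omega$ and $|D|_h\le C$. We call a continuous function $\zeta$ *$\varepsilon$-regular* for $\mu$ if
$$|u|_h+|F(\cdot,0)-D|_h\le\varepsilon.$$
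For $z\in\Omega$, put $w_z(x)=\exp\{-\varepsilon(1+|x-z|^2/h^2)^{1/2}\}$. The constants in the bounds for $D$, in Lemma 1 and in (18) can be taken independent of $h$ for $h\le1$.

**Lemma 1** *There is $\varepsilon_0\in(0,1/4]$ such that the following holds whenever $\varepsilon\le\varepsilon_0$ and $\zeta$ is $\varepsilon$-regular. The update $\delta$ exists, and $D\delta=(1+\theta)u$ on $\Omega$, where $|\delta|_h+|\theta|_h\le C\varepsilon$. Moreover, for $w=1$ and for every $w=w_z$,*

$$\mu[w^2D\{\ell(\zeta)-\ell(\zeta+\delta)\}]\ge\tfrac14\|wu\|_*^2.\tag{17}$$

*Proof* For $|t|\le1$, condition (i), (9) and (14) give $F\ge c$ and
$$h^{|\alpha|}|\partial_x^\alpha\partial_t^jF(x,t)|\le CF(x,0)\le C\qquad(|\alpha|\le\sigma,\ j\le\sigma+1).$$
We apply (13) with $x$ measured in units of $h$. For small $\varepsilon$, this shows that $\delta$ exists and that $|\delta|_h\le C\varepsilon$. By Taylor's formula,
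$$u=\delta\Big\{F(\cdot,0)+\delta\int_0^1(1-t)(\partial_tF)(\cdot,t\delta)\,dt\Big\}.$$
The expression in braces is within $C\varepsilon$ of $D$ in the norm $|\cdot|_h$. Writing it as $D/(1+\theta)$ proves the first assertion.

Extend $\theta$ to $\mathbb R^d$, keeping its scaled derivatives bounded by $C\varepsilon$. Put $\|u\|_w^2=\sum_\alpha c_\alpha h^{2|\alpha|}\int w^2(\partial^\alpha u)^2$. We have $h^{|\alpha|}|\partial^\alpha w|\le C\varepsilon w$ for $1\le|\alpha|\le\sigma$. Hence (10) and Leibniz's rule give
$$\mu[w^2D\delta\,q(\zeta)]=\langle u,w^2(1+\theta)u\rangle_*\ge(1-C\varepsilon)\|u\|_w^2,\qquad\|wu\|_*^2\le(1+C\varepsilon)\|u\|_w^2.$$
Next, apply the second inequality of (11), with $\nu$ the $X$-marginal of $v(\zeta)\,d\mu$:
$$\mu[w^2D\delta^2v(\zeta)]\le(1+C\varepsilon)\,\mu\Big[\frac{(wu)^2v(\zeta)}{F(\cdot,0)}\Big]\le(1+C\varepsilon)\|wu\|_*^2.$$
Finally, (14) gives $\ell(\zeta)-\ell(\zeta+\delta)\ge\delta q(\zeta)-\frac12e^{C_1|\delta|}\delta^2v(\zeta)$. The left side of (17) is therefore at least $(\frac12-C\varepsilon)\|wu\|_*^2$. ∎

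For $\mu=P$, it follows from (9), (15) and the Cauchy–Schwarz inequality that

$$|u|_h+|F(\cdot,0)-D|_h\le C(\bar\Lambda_\zeta^{1/2}+\bar\Lambda_\zeta),\qquad\bar\Lambda_\zeta=\sup_{z\in\Omega}P[K_h(z-X)\Lambda_\zeta].\tag{18}$$

**The noise-free iteration** Let $\eta_b$ be the iterates for $\mu=P$, starting from $\eta_{-1}=0$, and let $u_b,\delta_b,\mathcal E_b$ be the corresponding quantities. The iterates exist, because $P[K_h(x-X)q(\eta_b+t)]$ has a root with $|t|\le\|\eta_b-\eta\|_\infty$. For each fixed $b$, implicit differentiation bounds $\eta_b$ in $C^\sigma(\Omega)$, uniformly in $P$.

**Lemma 2** *There is $h_0>0$ such that, in each of the cases (A), (B) and (C),*

$$\sum_{b\ge0}\mathcal E_b\le C,\qquad\|\delta_b\|\le C\mathcal E_b^{1/2}\quad(b\ge0).\tag{19}$$

*Proof in case (A)* Since $v$ is affine in $y$, we have $v\{t,m(x)\}\ge c$ for all $t$ and $x$. Also $K_h(x-x')\ge c$ on $\Omega\times\Omega$, so $F\ge c$ for all $t$. By (7), $\|u_b\|^2\le\mathcal E_0\le C$. Thus $\|u_b\|_\infty\le M_0$ for a constant $M_0$, and (6) gives $|\delta_b|\le M=M_0/c$.

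Put $\lambda_b=P[v(\eta_b)]\ge c$. By (i), (9) and (14), the function $F/\lambda_b$ is bounded below and bounded in $C^\sigma(\Omega\times[-M,M])$, uniformly in $b$. Applying (13) with $M'=M_0/\lambda_b$, and then (12), we obtain
$$\delta_b=a_bu_b/\lambda_b,\qquad a_b\ge c_0>0,\qquad\|a_b\|\le C.$$
This proves the second part of (19).

We next prove an inequality of Gårding type:

$$\langle u_b,a_bu_b\rangle\ge c\,\mathcal E_b-C\|u_b\|_2^2.\tag{20}$$

Extend $(a_b-c_0/2)^{1/2}$ to a function $\chi$ that is supported in a fixed larger cube $\Omega'$ and has bounded $H^\sigma$ norm. Then $c_0/2+\chi^2$ extends $a_b$, and (10) and (12) give
$$\langle u_b,a_bu_b\rangle\ge\tfrac12c_0\|u_b\|_*^2-C\|u_b\|_*\|u_b\|_{H^{\sigma-1}(\Omega')}.$$
Let $\mathcal N\subset H^\sigma(\mathbb R^d)$ be the orthogonal complement of the functions vanishing on $\Omega$. For every $\kappa>0$ there is $C_\kappa$ such that
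$$\|u\|_{H^{\sigma-1}(\Omega')}\le\kappa\|u\|_*+C_\kappa\|u\|_2\qquad(u\in\mathcal N).$$
Otherwise, by Rellich's theorem, a sequence of unit vectors in $\mathcal N$ would have a nonzero weak limit vanishing on $\Omega$, which is impossible. Since $u_b\in\mathcal N$, taking $\kappa$ small proves (20).

By Taylor's formula, (14), (20) and $|u_b|\le C\lambda_b|\delta_b|$,
$$\begin{aligned}L(\eta_{b+1})-L(\eta_b)&\le-\lambda_b^{-1}\langle u_b,a_bu_b\rangle+CP[\delta_b^2v(\eta_b)]\\&\le-c\,\mathcal E_b/\lambda_b+C\lambda_bP[\delta_b^2v(\eta_b)].\end{aligned}$$
The identity (7) controls the last term. On $[-M,M]$, the derivative of $\Delta$ is at least $c\,v\{\eta_b(x),y\}$, and similarly for $\tilde\Delta$. In both cases of the proof of Theorem 1, we therefore have
$$\Xi\ge c\,v\{\eta_b(x),y\}\,v\{\eta_b(x'),y'\}\,(t^2+t'^2),$$
where in (8) we use $t^2+(t'-t)t'\ge(t^2+t'^2)/2$. Hence $\mathcal E_b-\mathcal E_{b+1}\ge c\lambda_bP[\delta_b^2v(\eta_b)]$. For a suitable constant $C'$, it follows that
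$$L(\eta_{b+1})+C'\mathcal E_{b+1}\le L(\eta_b)+C'\mathcal E_b-c\,\mathcal E_b/\lambda_b.$$
In particular, $L(\eta_b)$ is bounded. By (15), so is $\lambda_b$. Summing over $b$ completes the proof.

*Proof in case (B)* We use an entropy argument of the kind in Eggermont (1990). Write $\mathcal K\phi=P[K_h(\cdot-X)\phi]$. In the Poisson model, put $\rho=m$ and $\rho_b=e^{\eta_b}$. In the gamma model, put $\rho=1$ and $\rho_b=me^{-\eta_b}$. In both models, $u_b=\pm\mathcal K(\rho-\rho_b)$ and
$$\rho_{b+1}=\rho_b\frac{\mathcal K\rho}{\mathcal K\rho_b},\qquad\delta_b=u_b\int_0^1\frac{dt}{t\,\mathcal K\rho+(1-t)\mathcal K\rho_b}.$$
Let $W_b=P[(\mathcal K\rho)\{\rho\log(\rho/\rho_b)-\rho+\rho_b\}]\ge0$ and $e=\rho_{b+1}-\rho_b$. Using $x\log(x/y)\ge x-y$ and $\rho_b\mathcal K\rho=\rho_{b+1}\mathcal K\rho_b$, we find
$$\begin{aligned}W_b-W_{b+1}&\ge P[(\rho-\rho_{b+1})\mathcal K(\rho-\rho_b)]\\&=\mathcal E_{b+1}+P[e^2(\mathcal K\rho_b)/\rho_b]-P[e\,\mathcal Ke]\ge\mathcal E_{b+1}.\end{aligned}$$
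The last step is (11) with $d\nu=\rho_bf\,dx$ and $\phi=e/\rho_b$. Thus $\sum_b\mathcal E_b\le C$.

Since $W_b\le W_0$, the log-sum inequality shows that $P[\rho_b]$ is bounded above and away from zero. Hence $\mathcal K\rho_b$ is bounded below and bounded in $C^\sigma(\Omega)$. The formula for $\delta_b$ now gives $\|\delta_b\|\le C\|u_b\|$.

*Proof in case (C)* Take $\varepsilon=\varepsilon_0$ and $h\le1$. By (9), $K_h(z-\cdot)\le Ch^{-d}w_z^2$. If $\eta_0,\dots,\eta_{b-1}$ are $\varepsilon$-regular, then (17) gives
$$\bar\Lambda_{\eta_b}\le Ch^{-d}\sup_zP[w_z^2D\Lambda_{\eta_b}]\le Ch^{-d}\sup_zP[w_z^2D\Lambda_{\eta_0}]\le C\|\eta_0-\eta\|_\infty^2,$$
with $C$ independent of $h$ and $b$.

Now $g^{-1}\circ\eta_0=\mathcal Km/\mathcal K1$ is a kernel average of $m$. By equicontinuity, $\|\eta_0-\eta\|_\infty\to0$ as $h\to0$, uniformly in $P$. For a suitable $h_0$ and all $h\le h_0$, (18) therefore shows that $\eta_b$ is also $\varepsilon$-regular. By induction, all $\eta_b$ with $b\ge0$ are $\varepsilon$-regular. Lemma 1 with $w=1$ then gives (19). ∎

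**Lemma 3** *Suppose that (19) holds. For each $\varepsilon\le\varepsilon_0$ there is $b_*$, independent of $P$, such that $\eta_b$ is $\varepsilon$-regular for $P$ whenever $b\ge b_*$.*

*Proof* Since $h$ is fixed, (18) provides $\kappa>0$ such that $P[D\Lambda_\zeta]\le\kappa\|D\|_\infty$ implies $\varepsilon$-regularity. By (17), once an iterate satisfies this inequality, all later iterates do. It is therefore enough to find $b\le b_*$ with $L(\eta_b)\le\kappa$.

Fix $T$ with $L(\phi_T)\le\kappa/2$ for all $P$. By (19), $\|\eta_b\|\le C(b+1)^{1/2}$. Convexity and (10) give
$$L(\eta_b)\le L(\phi_T)+\langle u_b,\phi_T-\eta_b\rangle\le\kappa/2+C_\kappa\{(b+1)\mathcal E_b\}^{1/2}.$$
Thus $L(\eta_b)>\kappa$ implies $\mathcal E_b\ge c_\kappa/(b+1)$. The harmonic series diverges, so by (19) this cannot hold for all $b\le b_*$ when $b_*$ is a large constant. ∎

**Sampling errors** All convergence in probability below is uniform over $\mathcal P(s,R)$. With probability tending to one, $P_n[|Y|]\le C$. For a bounded equicontinuous family $\mathcal C$ of functions on $\Omega$, a finite net and Chebyshev's inequality then give

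$$\sup_{\chi\in\mathcal C}\big\{|(P_n-P)[\chi]|+|(P_n-P)[Y\chi]|\big\}=o_p(1).\tag{21}$$

We need three facts.

*Regularity.* At $\zeta=\eta$, (21) gives $|u|_h+|F(\cdot,0)-D|_h=o_p(1)$ for $\mu=P_n$. Replacing $\eta$ by $\zeta$ with $\|\zeta-\eta\|_\infty\le1$ changes this quantity by at most $C\|\zeta-\eta\|_\infty P_n[1+|Y|]$. Hence, for each $\varepsilon$, there is $\kappa_\varepsilon\in(0,1/2]$ such that, with probability tending to one, every continuous $\zeta$ with $\|\zeta-\eta\|_\infty\le\kappa_\varepsilon$ is $\varepsilon$-regular for $P_n$.

*Finitely many steps.* For each fixed $b$, the function $\hat\eta_b$ exists with probability tending to one, and

$$\|\hat\eta_b-\eta_b\|_{C^\sigma(\Omega)}=o_p(1).\tag{22}$$

This is trivial for $b=-1$. Assume it for $b$, and take a constant $M\ge1+\|\eta_b-\eta\|_\infty$. On $\Omega\times[-M,M]$, compare
$$S(x,t)=P[K_h(x-X)q(\eta_b+t)],\qquad\hat S(x,t)=P_n[K_h(x-X)q(\hat\eta_b+t)].$$
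For $|\alpha|\le\sigma$ and $j\le\sigma+1$, the derivatives $\partial_x^\alpha\partial_t^jS$ are bounded, and those of $\hat S-S$ are uniformly $o_p(1)$ by (21) and the induction hypothesis. Moreover, $\partial_tS\le-c$ and $|\delta_b|\le M-1$. The root $\hat\delta_b$ therefore exists and converges uniformly to $\delta_b$. Its derivatives converge by implicit differentiation. This proves (22) for $b+1$.

*A lower bound for the loss.* For $\zeta\in H$, define
$$r_T=T^{(1-\gamma)/2},\qquad N_T(\zeta)=\|D(\zeta-\phi_T)\|,\qquad G_T(\zeta)=\mu[D\{\ell(\zeta)-\ell(\phi_T)\}].$$
Note that $N_T(\zeta)$ is comparable to $\|\zeta-\phi_T\|$. Consider the inequalities

$$TG_T(\zeta)\ge c\,TL(\zeta)-\Gamma r_T^2-\Gamma r_TN_T(\zeta),\qquad T|G_T(\phi_{2T})|\le\Gamma r_T^2.\tag{23}$$

For $\mu=P$, they hold for all $T\ge1$ and $\zeta\in H$ with a constant $\Gamma$, by (16). For $\mu=P_n$, we claim that there is $\Gamma=\Gamma(\xi)$ such that, with probability at least $1-\xi/2$, they hold for all $1\le T\le B_n$ and all $\zeta\in H$ with $\|\zeta-\eta\|_\infty\le1$.

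To see this, extend $\chi\in H$, multiply it by a fixed cutoff, and expand it in the Fourier basis $e_j$, $j\in\mathbb Z^d$, of a larger cube. Its coefficients satisfy
$$\sum_j(1+|j|^{2\sigma}/B_n)|\chi_j|^2\le C(\|\chi\|_2^2+\|\chi\|^2/B_n).$$
On the other hand,
$$E\sum_j\frac{|(P_n-P)[e_j]|^2+|(P_n-P)[Ye_j]|^2}{1+|j|^{2\sigma}/B_n}\le CB_n^p/n=CB_n^{-\gamma}.$$
By the Markov and Cauchy–Schwarz inequalities, with probability at least $1-\xi/2$,
$$|(P_n-P)[\chi]|+|(P_n-P)[Y\chi]|\le C_\xi T^{-\gamma/2}(\|\chi\|_2+T^{-1/2}\|\chi\|)$$
for all $\chi\in H$ and $T=B_n$. The same bound then holds for all smaller $T$.

Suppose that $\|\zeta-\eta\|_\infty$ is at most a fixed constant. Apply the bound to $\chi=D\{\Psi(\zeta)-\Psi(\phi_T)\}$ and $\chi=D\{\Theta(\zeta)-\Theta(\phi_T)\}$. By (12) and (16), both functions satisfy
$$\|\chi\|_2\le C\{L(\zeta)^{1/2}+T^{-\gamma/2}\},\qquad\|\chi\|\le C\{r_T+N_T(\zeta)\}.$$
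By (1), the sample and population versions of $TG_T(\zeta)$ thus differ by at most
$$C_\xi r_T\big[\{TL(\zeta)\}^{1/2}+r_T+N_T(\zeta)\big].$$
Young's inequality gives the first part of (23), and the choice $\zeta=\phi_{2T}$ gives the second.

**Proof of Theorem 3** Put $\tau=(2^{1-\gamma}-1)/5\in(0,1/5)$. By Lemma 1 and (12), we can fix $\varepsilon\le\varepsilon_0$ such that every step from an $\varepsilon$-regular function has $\|\theta u\|\le\tau\|u\|$ and $\|\delta\|_\infty\le1/2$.

Let $\zeta_b$ denote the iterates for $\mu$. We use a weighted form of the usual potential function for gradient descent (Bansal and Gupta 2019),
$$\Pi(b,T)=N_T(\zeta_b)^2+2b\,G_T(\zeta_b).$$

*One step.* Suppose that $b\ge6$ and that $\zeta_b$ is $\varepsilon$-regular. Write $N=N_T(\zeta_b)$, $G=G_T(\zeta_b)$ and $\mathcal E=\|u\|^2$. By (10) and convexity, $\langle u,D(\zeta_b-\phi_T)\rangle\le-G$. Since $D\delta=(1+\theta)u$,
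$$N_T(\zeta_{b+1})^2\le N^2-2G+2\tau N\mathcal E^{1/2}+2\mathcal E\le N^2-2G+\tau N^2/b+(\tau b+2)\mathcal E.$$
By (17), $G_T(\zeta_{b+1})\le G-\mathcal E/4$. As $\tau b+2\le(b+1)/2$, we obtain

$$\Pi(b+1,T)\le\Pi(b,T)+\tau N_T(\zeta_b)^2/b.\tag{24}$$

*Consequences of a bound on $\Pi$.* Let $A\ge1$ satisfy $A^2\ge4\Gamma+16\Gamma^2$. Suppose that $T\le b\le2T$, that $\Pi(b,T)\le2A^2r_T^2$, and that (23) holds at $\zeta_b$. Then
$$N^2+2c\,TL(\zeta_b)\le(2A^2+4\Gamma)r_T^2+4\Gamma r_TN\le3A^2r_T^2+N^2/4.$$
This gives the first two of the bounds

$$N_T(\zeta_b)\le2Ar_T,\qquad L(\zeta_b)\le CA^2T^{-\gamma},\qquad\|\zeta_b-\eta\|_\infty\le CA^2T^{(p-\gamma)/2}.\tag{25}$$

For the third, let $U\subseteq\Omega$ be any cube of side $T^{-1/(2\sigma)}$. The rescaled Sobolev inequality is
$$\sup_U|\chi|\le C\Big(T^p\int_U|\chi|+T^{(p-1)/2}\|\chi\|\Big).$$
Take $\chi=\zeta_b-\phi_T$. By (15),
$$T^p\int_U|\zeta_b-\eta|\le C\big[\{T^pL(\zeta_b)\}^{1/2}+T^pL(\zeta_b)\big].$$
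Together with (16) and the first two bounds, this proves the third.

*Induction.* For an integer $T\ge6$, consider the statement

$$\Pi(b,T)\le A^2r_T^2\{1+4\tau(b-T)/T\},\qquad T\le b\le2T.\tag{26}$$

Suppose that it holds at some $b<2T$, that (23) holds at $\zeta_b$, and that $\zeta_b$ is $\varepsilon$-regular. Then (25) applies, and (24) gives (26) at $b+1$.

Suppose next that (26) holds at $b=2T$ and that (23) holds at $\zeta_{2T}$. We have $N_{2T}\le N_T+Cr_T$ by (16), and $G_{2T}=G_T-G_T(\phi_{2T})$. Hence, by (23) and (25),
$$\Pi(2T,2T)\le\{(1+4\tau)A^2+CA+4\Gamma\}r_T^2\le(1+5\tau)A^2r_T^2=A^2r_{2T}^2,$$
provided that $A$ exceeds a constant $A_0(\Gamma)$. We take $A_0(\Gamma)$ large enough to meet the earlier requirements on $A$ as well. The induction then restarts with $2T$ in place of $T$.

*The population.* Let $T_1=\max(b_*,6)$, with $b_*$ from Lemma 3. For $\mu=P$, (23) always holds, and all iterates from $T_1$ onward are $\varepsilon$-regular. Choose $A_1\ge A_0(\Gamma)$ such that $\Pi(T_1,T_1)\le A_1^2r_{T_1}^2$ for all $P$. The induction gives $\Pi(T,T)\le A_1^2r_T^2$ for every $T=2^jT_1$. By (25), $\|\eta_b-\eta\|_\infty\to0$ uniformly in $P$.

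*The sample.* Now take $\Gamma=\Gamma(\xi)$ and $A=\max\{2A_1,A_0(\Gamma)\}$. Choose a constant $T_2=2^jT_1$ so large that $\|\eta_{T_2}-\eta\|_\infty\le1/2$ and that the last bound in (25) is at most $\kappa_\varepsilon$ for $T\ge T_2$. By (21) and (22), with probability tending to one, the sample iteration satisfies
$$\|\hat\eta_{T_2}-\eta\|_\infty\le1,\qquad\Pi(T_2,T_2)\le A^2r_{T_2}^2.$$
For large $n$, this event and those constructed under "Sampling errors" hold together with probability at least $1-\xi$. We work on their intersection.

Let $T=2^jT_2\le B_n$, and suppose that (26) holds at $b$ with $\|\hat\eta_b-\eta\|_\infty\le1$. Then (23) applies, and (25) improves the latter bound to $\kappa_\varepsilon$. So $\hat\eta_b$ is $\varepsilon$-regular, and
$$\|\hat\eta_{b+1}-\eta\|_\infty\le\kappa_\varepsilon+1/2\le1.$$
The induction therefore continues. It gives (25) for all $T_2\le b\le B_n$, each time with $b/2\le T\le b$.

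These iterates are uniformly bounded, so $\|\hat\eta_b-\eta\|_2^2+\|\hat m_b-m\|_2^2\le CL(\hat\eta_b)$. This proves (4) for $b\ge T_2$. The finitely many smaller values of $b$ are covered by (22), after enlarging $C$. ∎

**Proof of Corollary 1** Condition on the first sample. For a candidate $b$, put $e_b=P[(\hat m_b-m)^2]$ and
$$\hat e_b=\frac1n\sum_i\big[\{Y_i'-\hat m_b(X_i')\}^2-\{Y_i'-m(X_i')\}^2\big].$$
Then $\hat e_b$ has mean $e_b$ and variance at most $Ce_b(\log n)^2/n$. By Chebyshev's inequality, the bound
$$|\hat e_b-e_b|\le e_b/2+(\log n)^4/n$$
fails with probability at most $C/(\log n)^2$. There are $O(\log n)$ candidates. Hence, with probability tending to one,
$$e_{\hat b}\le3\min_be_b+4(\log n)^4/n.$$
Since $B_n\le n^{\sigma/d}$, the largest power of two not exceeding $B_n$ is a candidate on the event of Theorem 3, for large $n$. By (4), its error is at most $Cn^{-2s/(2s+d)}$. ∎
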